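\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\Deff}{D_{\rm eff}}

\begin{document}

\title{Neural Noise Builds and Limits the Robustness of a Stored Memory\\ at Vanishing Synaptic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural noise during learning makes a memory robust to synaptic perturbations. We ask how far this effect can go in a recurrent network of $N$ neurons with a homeostatic error-corrective Hebbian rule. We solve the full stochastic dynamics as $N\to\infty$, with the neural noise $D_n>0$ fixed and the synaptic noise $D_s$ tending to zero at any rate. We assume that one pattern is already stored, with a margin that may diverge arbitrarily slowly. We prove that the stability factors become independent reflected diffusions and find their stationary law in closed form. The critical perturbation amplitude equals $[D_s/D_n+(1+D_n)/N]^{-1/2}$ up to absolute constants. At $D_s=0$, neural noise of any intensity produces margins of the maximal order $\sqrt N$, and stronger neural noise makes them \emph{smaller}. For $D_s$ of order $1/N$, the margins are largest at $D_n=\sqrt{2ND_s}$.
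\end{abstract}

\maketitle

Synapses keep changing after a memory has been acquired, because the neural activity that drives their plasticity never stops fluctuating. The state into which they drift decides how much damage the memory can survive. It is therefore natural to ask how much robustness neural fluctuations can produce, and what sets the limit.

Training with noisy patterns enlarges basins of attraction \cite{Gardner}, and the optimal connectivity becomes Hebbian when the training noise is strong \cite{Wong}. For least-squares weights, an intermediate response noise protects best against multiplicative synaptic noise, although the benefit disappears for additive synaptic noise \cite{Basalyga}. Noise that persists after learning moves the weights within the set of solutions \cite{Qin,Ratzon}, and this motion can find robust solutions with saturated neurons \cite{Natrajan}. Limit theorems describe such motion for noisy gradient descent in fixed dimension \cite{Katzenberger,Li,Shalova}. Coupled neural and synaptic dynamics have been treated by averaging principles \cite{Robert} and by dynamical mean-field theory \cite{Clark}.

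The closest work is that of Kurikawa and Kaneko \cite{KK}, whose model we use. From simulations and an adiabatic mean-field (AMF) approximation, they found that the robustness of a single memory grows with the neural noise, roughly as $D_n^{1/2}$, and depends weakly on the synaptic noise $D_s$. They kept $D_s\ge10^{-2}$, because the restoring force in their theory vanishes with $D_s$ and leaves no stationary distribution. What becomes of the synapses when neural noise acts alone?

Here we answer this question for the full network, without an adiabatic or mean-field closure. Neural noise moves a finite share of the synaptic weight into the Hebbian direction. It also generates a synaptic noise of its own, which opposes this condensation. At $D_s=0$ the balance of the two effects reverses the dependence of the margins on $D_n$.

The network consists of $N$ rate units with $J_{ii}=0$ and obeys
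\begin{align}
\dot x_i&=-x_i+\tanh\beta h_i+\zeta^n_i,\label{eq:x}\\
\tau_J\dot J_{ij}&=\frac{(\xi_i-x_i)x_j}{N}+\alpha(1-R_i)J_{ij}+\zeta^w_{ij},\label{eq:J}
\end{align}
where $h_i=\sum_jJ_{ij}x_j+\eta_i$ and $R_i=\sum_jJ_{ij}^2$. The input $\bm\eta$ and the target $\bm\xi$ have entries $\pm1$. The independent white Gaussian noises $\zeta^n_i$ and $\zeta^w_{ij}$ have autocorrelations $2D_n\delta(t-t')$ and $2D_sN^{-1}\delta(t-t')$. The overlap is $m=N^{-1}\sum_i\xi_ix_i$, and the stability factors, or margins, are
\begin{equation}
s_i=\xi_i\Big(\sum_jJ_{ij}\xi_j+\eta_i\Big).
\end{equation}
For $R_i\simeq1$ a margin cannot exceed about $\sqrt N$, and $s_i^2/N$ is the share of $R_i$ that lies in the Hebbian direction $\xi_i\xi_j$.

We make the following assumptions throughout. The parameters $\beta,\alpha,\tau_J,D_n$ are arbitrary fixed positive numbers. We let $N\to\infty$ and $D_s=D_s(N)\to0$, allowing $D_s=0$, and put
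\begin{equation}
L=(D_s+1/N)^{-1/2}.
\end{equation}
The network starts at $\bm x=\bm\xi$ with the pattern weakly stored:
\begin{equation}
J_{ij}(0)=G_{ij}+\frac{\lambda}{N}\xi_i\xi_j,\qquad \lambda\to\infty,\quad\lambda\le\sqrt L .
\label{eq:init}
\end{equation}
Here $i\ne j$, and the $G_{ij}$ are independent $\mathcal N(0,1/N)$. The initial margin $\lambda$ may diverge as slowly as desired, and its share $\lambda^2/N$ of the weight tends to zero.

We first describe the margins. Define
\begin{equation}
\Deff=D_s+\frac{D_n^2}{2N},\qquad \chi=\frac{2\alpha}{\tau_J+2\alpha}.
\label{eq:Deff}
\end{equation}
Let $B_i$ be the Brownian motion with $\xi_i\zeta_i^n\,dt=\sqrt{2D_n}\,dB_i$. Let $\hat s_i$ start at $\lambda$ and solve the It\^o equation
\begin{equation}
d\hat s_i=F(\hat s_i)\,dt+Q(\hat s_i)\,dB_i
\label{eq:sde}
\end{equation}
with reflection at zero, where
\begin{align*}
Q(s)&=-\frac{\sqrt{2D_n}}{\tau_J}\Big(1-\frac{s^2}{N}\Big),\\
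F(s)&=-\frac{s}{\tau_J^2}\Big[\Deff+\frac{(3-\chi)D_n}{N}\Big(1-\frac{s^2}{N}\Big)\Big].
\end{align*}
The processes $\hat s_i$ are independent. In the angle defined by $s=\sqrt N\sin\theta$, $0\le\theta<\pi/2$, their stationary density is
\begin{equation}
P_{\rm st}(\theta)\propto\frac{e^{-\kappa\tan^2\theta}}{(\cos\theta)^{\chi}},\qquad
\kappa=\frac{ND_s}{2D_n}+\frac{D_n}{4}.
\label{eq:Pst}
\end{equation}

\textbf{Theorem 1.} \emph{Fix $T>0$. Under the assumptions above, the following hold with probability tending to one. Throughout $0\le t\le TL^2$, the overlap is $1-o(1)$, and all but $o(N)$ neurons satisfy $|s_i(t)-\hat s_i(t)|\le L^{0.99}$. The empirical distribution of $s_i(TL^2)/L$ is within bounded-Lipschitz distance $Ce^{-T/C}+o(1)$ of the law of $s/L$ under $P_{\rm st}$, where $C$ does not depend on $T$.}

The mechanism can be read from Eq.~\eqref{eq:sde}. A saturated neuron gives the correct output, but its error signal $\xi_i-x_i$ still fluctuates. Multiplied by the presynaptic activity $x_j\simeq\xi_j$, this fluctuation moves all synapses of the neuron together along the Hebbian direction. A negative margin causes real errors and is corrected, whereas a large positive margin is left alone. The margin therefore diffuses away from zero. The gain $\beta$ plays no role, and neither does the smoothing of the activation function by noisy recurrent input.

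The learning rule also contains the product of the pre- and postsynaptic fluctuations. This product has autocorrelation $D_n^2N^{-2}e^{-2|t|}$ and acts as a synaptic noise of intensity $D_n^2/2N$, which explains Eq.~\eqref{eq:Deff}. An analogous correction is known for online gradient descent in high dimension \cite{BenArous}. The diffusion that builds the margin is linear in $D_n$, while this erosion is quadratic. The exponent $\chi$ arises because homeostasis responds within one correlation time of the neural fluctuations.

We next turn to structural robustness. As in Ref.~\cite{KK}, we freeze $J$, remove both noises, and replace $J$ by $J+p\hat G$, where $\hat G$ has independent $\mathcal N(0,1/N)$ entries. Recall starts from $\bm\xi$, and $p_c$ is the amplitude at which the late-time overlap first falls below $0.95$. Put
\begin{equation}
s_*=\sqrt{\frac{N}{1+\kappa}}=\Big(\frac{D_s}{2D_n}+\frac{4+D_n}{4N}\Big)^{-1/2}.
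\label{eq:sstar}
\end{equation}

\textbf{Theorem 2.} \emph{There are absolute constants $k_\pm>0$ with the following property. Under the same assumptions, freeze $J$ at time $TL^2$, with $T$ fixed and sufficiently large. With probability tending to one, the recall overlap is at least $0.96$ at all times for every $p\le k_-s_*$, and at most $0.94$ at all times $t\ge3$ for every $p\ge k_+s_*$. Hence $k_-s_*\le p_c\le k_+s_*$.}

Both noises enter Eq.~\eqref{eq:Pst} only through $\kappa$, and every quantile of $P_{\rm st}$ decreases strictly with $\kappa$. This gives three regimes.

For $1/N\ll D_s\ll1$, the stationary margin is the absolute value of a Gaussian variable of variance $D_n/D_s$. This proves, in this regime, the half-Gaussian shape contained in the AMF distribution \cite{KK}. The robustness is of order $\sqrt{D_n/D_s}$. It diverges as $D_s\to0$, whereas the estimate of $p_c$ from the edge of the distribution in Ref.~\cite{KK} stays bounded.

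For $D_s=d/N$ with $d>0$ fixed, the margins and $p_c$ are of order $\sqrt N$. The parameter $\kappa$ is smallest at
\begin{equation}
D_n=\sqrt{2ND_s},
\end{equation}
where the generated synaptic noise equals the intrinsic one. An optimal neural noise was observed in Ref.~\cite{KK} for sequential learning and attributed to interference between patterns. The present optimum exists for a single pattern.

For $D_s=0$ we have $\kappa=D_n/4$. A stationary law exists and is approached on a time scale of order $N$. Its margins decrease with $D_n$ over the whole range $D_n>0$, and $p_c$ is of order $\sqrt{N/(1+D_n)}$. If $D_n\to0$ is taken last, the mean Hebbian share $\langle\sin^2\theta\rangle$ tends to $1/(2-\chi)$. For slow homeostasis ($\chi\simeq2\times10^{-4}$ in Ref.~\cite{KK}), the angle is then almost uniform, and half of the squared synaptic weight is Hebbian.

In summary, neural noise both builds the robustness of a stored memory and limits it. Without synaptic noise, arbitrarily weak neural noise eventually gives margins of the largest possible order. The Hebbian alignment is strongest for weak noise, in contrast to optimal learning from noisy patterns \cite{Wong}. The restoring force comes from terms of relative size $1/N$, which the AMF description drops and which accumulate over times of order $N$.

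Our results concern the maintenance of one memory. We have not proved its acquisition from $\lambda=0$, which was observed numerically in Ref.~\cite{KK}. The limit $T\to\infty$ is taken after $N\to\infty$, so rare events on longer time scales are not covered. The error exponents are not optimized and give no quantitative guarantee at a size such as $N=1000$. It remains open how the condensation competes with the learning of further patterns.

\clearpage
\onecolumngrid
\section*{End matter}

We stop the dynamics if too many neurons are in error (Appendix 1), and derive the equation for the margins up to that time (Appendix 2). We then control the local fields (Appendix 3). This shows that errors act as a reflection and that the stop is unlikely to occur (Appendix 4). Appendix 5 treats the stationary law and recall.

\subsection*{Appendix 1: Stopping Time and A Priori Bounds}

The sign changes $x_i\to\xi_ix_i$, $\eta_i\to\xi_i\eta_i$, $J_{ij}\to\xi_i\xi_jJ_{ij}$ reduce the problem to $\bm\xi=\one$. We write $D=D_n$, $\tau=\tau_J$, $a=\alpha/\tau$, and $\sigma^2=2D_s/(N\tau^2)$. A bar denotes the population average. The number $\varepsilon>0$ is arbitrarily small. Constants $C$ may depend on $\varepsilon$, $T$, and the fixed parameters.

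Decompose $x=\one-e+z$, where $e(0)=z(0)=0$ and
\[
dz_i=-z_i\,dt+\sqrt{2D}\,dB_i,\qquad \dot e_i=-e_i+f_i,\qquad f_i=1-\tanh\beta h_i .
\]
Then $0\le e_i\le2$, so $|e|^2\le2N\bar e$. Let $J_i$ be row $i$ of $J$, and let $\Pi_i$ set coordinate $i$ to zero. Define
\[
I_i=\int_0^te_i\,dt',\quad r_i=R_i-1,\quad w_i=J_i\cdot z,\quad c_i=\frac{J_i\cdot\one}{\sqrt{R_i}},\quad \rho_i=\frac{c_i}{\sqrt N}\in[-1,1].
\]
With independent $N$-dimensional Brownian motions $W_i$, It\^o's formula gives
\begin{align}
dJ_i&=\frac{e_i-z_i}{\tau N}\Pi_ix\,dt-ar_iJ_i\,dt+\sigma\Pi_i\,dW_i,\label{eq:row}\\
dw_i&=\Big[-(1+ar_i)w_i+\frac{e_i-z_i}{\tau N}\,z\cdot\Pi_ix\Big]dt+\sqrt{2D}\,J_i\cdot dB+\sigma z\cdot\Pi_i\,dW_i,\label{eq:w}\\
dr_i&=\Big[-2aR_ir_i+\frac{2(e_i-z_i)}{\tau N}J_i\cdot x+(N-1)\sigma^2\Big]dt+2\sigma J_i\cdot dW_i,\label{eq:r}\\
dc_i&=\Big[\frac{e_i-z_i}{\tau}H_i-\frac{(N-2)\sigma^2}{2R_i}c_i\Big]dt+dM^w_i,\label{eq:c}
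\end{align}
where
\begin{equation}
H_i=\frac{v_i\cdot x}{\sqrt N},\qquad v_i=\frac{\Pi_i\one}{\sqrt{NR_i}}-\frac{\rho_iJ_i}{R_i},\qquad dM_i^w=\sigma\sqrt N\,v_i\cdot dW_i .
\label{eq:v}
\end{equation}

Let $t_*$ be the first time at which $t=TL^2$, or $\bar e=e_*(t)\equiv(\lambda^2+t)^{-0.005}$, or one of the following fails for some $i$:
\begin{enumerate}
\item[(i)] $|z_i|,\ |w_i|,\ |M_i^w|,\ \sqrt N|\bar z|<\log N$, \ $|r_i|<L^{-1/2}$, \ and $|z|^2<2DN$;
\item[(ii)] $\rho_i>-1/2$;
\item[(iii)] $\bar I<N^{0.51}$.
\end{enumerate}
All estimates refer to $t\le t_*$ on the event $t_*>0$. There $|x|\le C\sqrt N$ and $H_i=1-\rho_i^2+o(1)$ uniformly.

The margins grow through many scales, so we measure errors relative to the current scale. Let $\ell_0$ be the first number $2^k\lambda$, $k\ge1$, with $\ell_0^2\ge\lambda^2+TL^2$, and let $2\le\ell\le\ell_0$. Note that $\ell\le CL\le C\sqrt N$. At scale $\ell$ we consider only $t\le t_*\wedge\ell^2$. We write $X\prec y$, or $X=\Op(y)$, if $\sup_t|X|$ has $q$th-moment norm at most $C_{q,\varepsilon}\ell^\varepsilon y$ for all $q$ and $\varepsilon$, uniformly in $N$, $\ell$, and $i$. The \emph{noise amplitude} of a process is the square root of the rate of its total quadratic variation. By the Burkholder--Davis--Gundy (BDG) inequality, a martingale that starts at zero and has noise amplitude $\Op(y)$ is $\Op(\ell y)$.

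We now show that each of (i)--(iii) causes the stop with probability $o(1)$.

\emph{Condition (i).} Suppose $dX=(-kX+u)\,dt+dM$, with $k\ge1/C$ and noise amplitude at most a deterministic number $b$. Then $\sup_{t\le t_1}|X|$ exceeds $|X(0)|+C\sup|u|+yb$ with probability at most $C(1+t_1)e^{-y^2/C}$. Indeed, by linearity we may take $u=X(0)=0$, and then $\exp(X^2/Cb^2)$ has drift bounded above. We apply this to the Gaussian variables and to $|z|^2$. We also apply it to Eq.~\eqref{eq:w}, where $|u|\le C(1+|z_i|)$, and to Eq.~\eqref{eq:r}, where $|u|\le C(1+|z_i|)N^{-1/2}+CL^{-2}$. The total quadratic variation of $M_i^w$ is bounded. A union bound over $i$ settles (i). At scale $\ell$ we also obtain
\begin{equation}
z_i,\ w_i,\ \sqrt N\bar z\prec1,\qquad r_i\prec N^{-1/2}+L^{-2}\le C/\ell,\qquad |z|^2/N-D(1-e^{-2t})\prec N^{-1/2}.
\label{eq:apriori}
\end{equation}
Hence $J_i$, $\rho_i$, $R_i$, and $v_i$ have drift and noise amplitude $\Op(1/\ell)$. For $\ell\ge\lambda$ we have $c_i(0)=\lambda+\Op(1)$, and Eq.~\eqref{eq:c} gives $c_i\prec\ell^2$. Since also $|c_i|\le\sqrt N$,
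\begin{equation}
c_ir_i\prec1,\qquad s_i-c_i\prec1\qquad(\ell\ge\lambda).
\label{eq:cr}
\end{equation}

\emph{Condition (ii).} By Gaussian concentration, the following hold for all $i$ with probability $1-o(1)$. First, $\rho_i(0)=o(1)$. Second, on every subinterval of $[0,TN]$ of length at least $N^{1/4}$, the time averages of $z_i$ and $|z_i|$ are $o(1)$ and $O(1)$, respectively. Suppose that $\rho_i$ passes from $-1/4$ to $-1/2$ while staying between these values. By Eq.~\eqref{eq:c} and (i), this takes a time $\Delta\ge N^{1/4}$. During the passage $h_i\le-\sqrt N/5$, because $|J_i\cdot e|=o(\sqrt N)$. Thus $e_i\ge1$ after one time unit. The drift of $\sqrt N\operatorname{artanh}\rho_i$ is at least $\tau^{-1}(e_i-z_i)(1+o(1))-o(1)$. The martingale part that it accumulates in this zone has bounded quadratic variation, so it stays below $\log N$ for all $i$ with probability $1-o(1)$. The net change during the passage is then at least $\Delta/2\tau-2\log N>0$, a contradiction.

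We also record that
\begin{equation}
\rho_i(t)\ge1/2\quad\Longrightarrow\quad e_i(t)\le N^{-2}.
\label{eq:far}
\end{equation}
Indeed, Eq.~\eqref{eq:c} and (i) give $\rho_i\ge1/3$, and hence $h_i\ge\sqrt N/4$, during the preceding time $\min(t,\log^2N)$.

\emph{Condition (iii).} We use the cancellation between the noises of different neurons. Let $t_i\le t_*\wedge\ell^2$ be stopping times. Let $K_i$ be vector-valued It\^o processes whose martingale parts involve only the $W_j$. Then
\begin{equation}
z_iK_i1_{t<t_i}=\int_0^{t\wedge t_i}e^{t'-t}\big(\sqrt{2D}\,K_i\,dB_i+z_i\,dK_i\big)-e^{t_i-t}(z_iK_i)(t_i)\,1_{t\ge t_i}.
\label{eq:duhamel}
\end{equation}
Assume that up to $t_i$ we have $|K_i|\le C$, with drift and noise amplitude $\Op(1/y)$ for some $y\le\ell$. Sum Eq.~\eqref{eq:duhamel} over $i$. The $dB_i$ terms have root-mean-square norm at most $C\sqrt N\le CN/y$, and the $dK_i$ terms at most $C\ell^\varepsilon N/y$. The norms of the last terms have expected time integral at most $C\ell^\varepsilon N$ in total. For any process $u$ with $|u|\le C\sqrt N$, the Cauchy--Schwarz inequality therefore gives
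\begin{equation}
N^{-3/2}\,\E\int\Big|u\cdot\sum_iz_iK_i1_{t<t_i}\Big|\,dt\le C\ell^\varepsilon\Big[1+\frac{\ell}{y}\Big(\E\int\frac{|u|^2}{N}\,dt\Big)^{1/2}\Big].
\label{eq:cancel}
\end{equation}
With $K_i=v_i$, $u=x$, and $y=\ell=\ell_0$, this reads $\E\int|\overline{zH}|\,dt\le C\ell_0^{1+\varepsilon}$. By (ii) and Eq.~\eqref{eq:far}, $e_iH_i\ge e_i/2-N^{-2}$. Averaging Eq.~\eqref{eq:c} over $i$ and using $|c_i|\le\sqrt N$, we find $\E\bar I(t_*)\le CN^{1/2+\varepsilon}$. Markov's inequality settles (iii).

\subsection*{Appendix 2: Elimination of the Fast Variables}

We use the perturbed test function method \cite{Kushner}. Fix $\ell\ge\lambda$ and drop the index $i$ from the slow variables. Consider a vector
\[
v=\psi_1\,\Pi_i\one/\sqrt N+\psi_2\,J_i,
\]
where $\psi_1,\psi_2$ are smooth functions of $(\rho,R)$. Then $\psi=v\cdot\one/\sqrt N$ is such a function too, with bounds uniform in $N$. Our aim is to evaluate $N^{-1/2}\int z_i\,v\cdot x\,dt$.

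Write $X\simeq X'$ if, for every smooth $\varphi(\rho,R)$,
\[
\int_0^t\varphi\,(X-X')\,dt'=\int_0^to(1)\,e_i\,dt'+\Op(\ell^{0.6}),
\]
where the $o(1)$ has a deterministic bound. Terms $\Op(\ell^{-2})$, $\Op(1)e^{-2t}$, and $O(|z_i|N^{-1/2})e_i$ are negligible in this sense. So are terms $\Op(N^{-1/2})\sqrt{\bar e}$, since $\int\sqrt{\bar e}\,dt\le\ell N^{0.255}$ by (iii). Moreover, if a process $\Xi$ and its noise amplitude are $\Op(1/\ell)$, then its drift satisfies $\dot\Xi\simeq0$. This holds because every other term in It\^o's formula for $\varphi\Xi$ is $\Op(1)$.

Up to errors $\Op(1/\ell)+O(\sqrt{\bar e})+O(e^{-2t})$, Eq.~\eqref{eq:apriori} gives
\[
H=1-\rho^2,\qquad J_i\cdot x/\sqrt N=\rho,\qquad z\cdot\Pi_ix/N=D .
\]
The choice $\Xi=z_i^2/\sqrt N$ yields $z_i^2/\sqrt N\simeq D/\sqrt N$. By Eqs.~\eqref{eq:c} and \eqref{eq:r}, the drifts $\dot\rho$ and $\dot r$ then satisfy
\[
z_i\dot\rho\simeq-\frac{D(1-\rho^2)}{\tau\sqrt N},\qquad z_i\dot r\simeq-2a\,rz_i-\frac{2D\rho}{\tau\sqrt N}.
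\]
The choice $\Xi=rz_i$ yields $z_i\dot r\simeq rz_i$. Since $1/(1+2a)=1-\chi$, this gives the first of the relations
\[
z_i\dot r\simeq-\frac{2(1-\chi)D\rho}{\tau\sqrt N},\qquad
\frac{z_i\,z\cdot\Pi_i\one}{N}\simeq0,\qquad
\frac{z_iw_i}{\sqrt N}\simeq-\frac{D^2}{2\tau\sqrt N}.
\]
The other two follow by taking their left sides as $\Xi$. The drifts are $-2\Xi$ and, by Eq.~\eqref{eq:w} and $J_{ii}=0$, $-2\Xi-Dz_i^2/(\tau\sqrt N)$ up to negligible terms.

Finally, $\int z_i\psi\,dt=\sqrt{2D}\int\psi\,dB_i-z_i\psi+\int z_i\,d\psi$. Inserting $x=\one+z-e$ and the relations above, we obtain
\begin{multline}
\frac1{\sqrt N}\int z_i\,v\cdot x\,dt=\sqrt{2D}\int\psi\,dB_i
-\frac{D}{\tau\sqrt N}\int\Big[(1-\rho^2)\partial_\rho\psi+2(1-\chi)\rho\,\partial_R\psi+\frac D2\psi_2\Big]dt\\
-Y_i+\int o(1)\,e_i\,dt+\Op(\ell^{0.6}),\qquad Y_i=\frac1{\sqrt N}\int z_i\,v\cdot e\,dt .
\label{eq:avg}
\end{multline}

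The term $Y_i$ is small for most rows. Stop row $i$ when $|Y_i|$ reaches $y$, and put $K_i=Y_iv/y$. The derivative of $\overline{Y^2}/y^2$ is $2y^{-1}N^{-3/2}\,e\cdot\sum_iz_iK_i1_{t<t_i}$. By Eq.~\eqref{eq:cancel}, the expected fraction of rows for which $|Y_i|$ reaches $y$ by a stopping time $t'$ is at most
\begin{equation}
C\ell^\varepsilon y^{-1}\Big[1+\frac{\ell}{y\wedge\ell}\sqrt{\E\bar I(t')}\Big].
\label{eq:Y}
\end{equation}

\emph{The margin.} For $v$ in Eq.~\eqref{eq:v} we have $\psi=(1-1/N-\rho^2)/\sqrt R$ and $\psi_2=-\rho/R$. The bracket in Eq.~\eqref{eq:avg} equals $-(3-\chi)\rho(1-\rho^2)-D\rho/2+\Op(1/\ell)$. Equations \eqref{eq:c} and \eqref{eq:cr} give
\begin{equation}
c_i=X_i+\Lambda_i+Y_i/\tau+\Op(\ell^{0.6}),\qquad X_i=\lambda+\int F(c_i)\,dt+\int Q(c_i)\,dB_i .
\label{eq:margin}
\end{equation}
Here $\Lambda_i(0)=0$, and $\tau\dot\Lambda_i=(H_i+o(1))e_i$ when $\rho_i\le1/2$. When $\rho_i>1/2$ we set $\tau\dot\Lambda_i=e_i$, which Eq.~\eqref{eq:far} permits. Thus $e_i/2\le\tau\dot\Lambda_i\le2e_i$ at all times.

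\emph{The homeostatic factor.} Put $g_i=\exp(a\int r_i\,dt)$. By Eq.~\eqref{eq:r},
\[
\log g_i=\int\frac{(e_i-z_i)\,J_i\cdot x}{\tau NR_i}\,dt+\sigma\int\frac{J_i\cdot dW_i}{R_i}+O(1).
\]
Take $\ell=\ell_0$. The part containing $e_i$ is $O(I_i/\sqrt N)$, and Eq.~\eqref{eq:margin} bounds $I_i\le2\tau\Lambda_i$ because $|c_i|\le\sqrt N$. To the part containing $z_i$ we apply Eq.~\eqref{eq:avg} with $v=J_i/R_i$. By Eq.~\eqref{eq:Y} and (iii), both $Y$ terms and both remainders stay below $\sqrt N$, except in an expected fraction $CN^{-0.24}$ of the rows. In the other rows, $|\log g_i|$ is bounded by a constant plus the suprema of three continuous martingales with bounded quadratic variation. Therefore
\begin{equation}
\frac1N\,\E\,\#\Big\{i:\sup_{t\le t_*}|\log g_i|\ge y\Big\}\le Ce^{-y^2/C}+CN^{-0.24}.
\label{eq:g}
\end{equation}

\subsection*{Appendix 3: Local Fields and the Accumulated Error}

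Let $2\le\ell\le\ell_0$ and $\Gamma=\exp[(\log\ell)^{2/3}]$, so that $\Gamma\prec1$. Call row $i$ \emph{active} until $g_i$ first leaves $(1/\Gamma,\Gamma)$. Put $\tilde g_i=g_i$ while the row is active and $\tilde g_i=0$ afterwards. For an active row, Eq.~\eqref{eq:row} integrates to
\begin{equation}
g_iJ_i=A_i\one/N-U_i+V_i,
\label{eq:decomp}
\end{equation}
apart from a correction $\Op(1)$ in the single entry $j=i$. Here
\begin{gather*}
A_i=\lambda+\frac1\tau\int\tilde g_i(e_i-z_i)\,dt,\qquad U_{ij}=\frac1{\tau N}\int\tilde g_ie_ie_j\,dt\ge0,\\
V_{ij}=\Big(G_{ij}+\sigma\int\tilde g_i\,dW_{ij}\Big)1_{i\ne j}+\frac1{\tau N}\int\tilde g_i(e_iz_j+z_ie_j-z_iz_j)\,dt .
\end{gather*}
We claim that the operator norm of $V$ satisfies
\begin{equation}
\|V\|\le\Op(1)\,(1+\bar I^{1/2}).
\label{eq:V}
\end{equation}

For the first part of $V$, each bilinear form in two unit vectors is a Gaussian variable plus a martingale, with total variance at most $C\Gamma^2/N$. A union bound over nets of the sphere \cite{Vershynin} shows that this part has norm $\Op(1)$.

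For the second part, regard a vector-valued process as an operator from square-integrable functions of time to $\mathbb R^N$. The norm of $e$ is at most $(2N\bar I)^{1/2}$. It is thus enough to show that $(\tilde g_iz_i)_i$ has norm $\Op(\sqrt N)$, since the same argument applies to $z$. Use Eq.~\eqref{eq:duhamel} with $K_i=g_i/\Gamma$. As $\dot g_i\prec1/\ell$, the last two terms have Hilbert--Schmidt norm $\Op(\sqrt N)$. The projection $Z$ of the $dB$ term on a unit vector obeys $dZ=-Z\,dt+dM$ with $d\langle M\rangle\le2D\,dt$. Hence $\int Z^2dt\le\int Z\,dM+D\ell^2$. The exponential supermartingale of $\int Z\,dM/2D$ then gives
\[
\E\exp\Big(\frac1{4D}\int Z^2dt\Big)\le e^{\ell^2/2}\le e^{CN}.
\]
A union bound over a $1/2$-net with $5^N$ points proves Eq.~\eqref{eq:V}.

We next count the errors. As in the perceptron convergence proof \cite{Novikoff}, past errors raise the present field. Integration by parts gives $\int\tilde g_iz_i\,dt\prec\ell$, and $\bar e=o(1)$ at all times. For active rows, Eqs.~\eqref{eq:decomp} and \eqref{eq:V} therefore imply
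\[
g_ih_i\ge\frac{I_i}{2\tau\Gamma}-\mu_i,\qquad\mu_i\ge0,\quad\overline{\mu^2}\prec\ell^2 .
\]
Either $I_i\le4\tau\Gamma\mu_i$, or $f_i\le2\exp(-\beta I_i/2\tau\Gamma^2)$. Since $\frac{d}{dt}(I_i+e_i)=f_i$, in both cases
\[
\frac{d}{dt}(I_i+e_i)^3\le C\Gamma^4(1+\mu_i^2).
\]
Thus the rows contribute $\Op(\ell^{4/3})$ to $\bar I$ while they are active. By Eq.~\eqref{eq:g}, the expected contribution of inactive rows is at most $C+C\ell^2N^{-0.24}$. Using this for $\ell\le N^{3/8}$, and (iii) for $\ell>N^{3/8}$, we conclude that
\begin{equation}
\E\bar I(t_*\wedge\ell^2)\le C\ell^{1.36}.
\label{eq:count}
\end{equation}

Now let $\ell\ge\lambda$, and let $t_\ell$ be the minimum of $t_*$, $\ell^2$, and the first time at which $\bar I=\ell^{1.4}$. By Eq.~\eqref{eq:count}, $t_\ell=t_*\wedge\ell^2$ except with probability $C\ell^{-0.04}$. For an active row and every $u\in[0,2]^N$, Eqs.~\eqref{eq:decomp} and \eqref{eq:cr} give
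\begin{equation}
J_i\cdot(\one-u)=(1-\bar u)c_i+g_i^{-1}\big[U_i\cdot u-\bar u\,U_i\cdot\one-V_i\cdot(u-\bar u\one)\big]+\Op(1),
\label{eq:action}
\end{equation}
uniformly in $u$. Take $u=e(t)$ with $t\le t_\ell$. Since $0\le U_i\cdot e\le2\Gamma\bar eI_i/\tau$,
\begin{equation}
-\frac{\Gamma^2}{\tau}\,\bar e\int_0^te_i\bar e\,dt'-\nu_i\ \le\ h_i-(1-\bar e)c_i\ \le\ \frac{2\Gamma^2}{\tau}\,\bar eI_i+\nu_i,
\qquad\overline{\nu^2}\le\Op(1)(1+\ell^{1.4}\bar e).
\label{eq:field}
\end{equation}
The first term of the lower bound is quadratic in the error level, because $U$ is nonnegative. This prevents an avalanche of errors.

\subsection*{Appendix 4: Reflection at Zero and Proof of the Diffusion Limit}

Fix $\ell\ge\lambda$. Call row $i$ \emph{good} if the following hold up to $t_\ell$:
\begin{enumerate}
\item[(a)] the row is active, and $I_i(t_\ell\wedge\ell^{1.4})\le\ell^{0.98}$;
\item[(b)] $\nu_i>\ell^{0.95}$ for a total time of at most $\ell^{0.95}$;
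\item[(c)] $|c_i-X_i-\Lambda_i|\le\ell^{0.95}$;
\item[(d)] $|c_i|\le\ell^{2+\varepsilon}$, and $\int Q(c_i)\,dB_i$ changes by at most $\ell^\varepsilon(1+\Delta)^{1/2}$ over every interval of length $\Delta$.
\end{enumerate}
The expected fraction of other rows is at most $C\ell^{-0.028}$. For (a), use Eq.~\eqref{eq:g} and apply Eq.~\eqref{eq:count} at scale $\ell^{0.7}$. For (b), use $\E\int\overline{\nu^2}dt\le C\ell^{2.8+\varepsilon}$. For (c), use Eqs.~\eqref{eq:Y} and \eqref{eq:margin}. Condition (d) fails with probability smaller than any power of $1/\ell$.

\emph{Errors occur only near zero.} For a good row put
\[
\omega_i=C\Gamma^2\big[\ell^{0.98}+\ell^{-0.014}I_i(t_\ell)\big]
\]
with $C$ large. For $t\ge\ell^{1.4}$ we have $\bar e\le\ell^{-0.007}$. Hence (a) and Eq.~\eqref{eq:field} give
\begin{equation}
c_i\ge\omega_i,\ \ \nu_i\le\ell^{0.95}\quad\Longrightarrow\quad h_i\ge\ell^{0.95},\ \ f_i\le\ell^{-3}.
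\label{eq:quiet}
\end{equation}
Note that $|F(s)|\le C|s|/\ell^2$. By (c) and (d), $c_i$ changes by less than $\omega_i$ in a time $\ell^{1/2}$. As $e_i(t)=\int_0^te^{t'-t}f_i\,dt'$, condition (b) and Eq.~\eqref{eq:quiet} show that $\Lambda_i$ gains at most $C\ell^{0.95}$ in total while $c_i>2\omega_i$. Let $X^-=\max(-X,0)$. Applying (c) at the last time before $t$ at which $c_i\le2\omega_i$, if there is one, we get
\begin{equation}
\Lambda_i(t)\le\sup_{t'\le t}X_i^-(t')+C\omega_i .
\label{eq:upper}
\end{equation}
Thus $|c_i(t)|\le2\sup_{t'\le t}|X_i|+C\omega_i$. Gronwall's inequality now bounds $|c_i|$, $|X_i|$, and $I_i$ by $C(\ell^{1+\varepsilon}+\omega_i)$. The term $I_i$ inside $\omega_i$ has a small coefficient and can be absorbed. We find
\[
|c_i|,\ I_i\le C\ell^{1+\varepsilon},\qquad\omega_i\le\omega\equiv\ell^{0.987}.
\]

\emph{The margin stays above $-\omega$.} Suppose that $c_i(t)<-\omega$ in a good row. Since $\Lambda_i$ is nondecreasing, (c) and (d) give $c_i\le-\omega/2$ at all nonnegative times in $[t-\ell^{1.9},t]$. In particular $t>\ell^{1.9}$, because $c_i(0)\ge-\ell^{0.95}$. On this interval, Eq.~\eqref{eq:field} gives $f_i\ge1$ unless $\nu_i>\ell^{0.95}$ or $\bar e>\ell^{-0.1}$. These exceptions last at most $\ell^{0.95}+\ell^{1.5}$. Hence $I_i+e_i\ge\ell^{1.9}/2$, a contradiction.

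By (c) it follows that $\Lambda_i(t)\ge\sup_{t'\le t}X_i^--2\omega$. Let $\mathcal R(X)=X+\sup_{t'\le t}X^-$ be the reflection map \cite{Skorokhod}, which is $2$-Lipschitz in the supremum norm. Together with Eq.~\eqref{eq:upper}, we have shown that $|c_i-\mathcal R(X_i)|\le C_1\omega$ in every good row, for a constant $C_1$.

\emph{Comparison with $\hat s_i$.} By definition, $\hat s_i=\mathcal R(\hat X_i)$ with $\hat X_i=\lambda+\int F(\hat s_i)\,dt+\int Q(\hat s_i)\,dB_i$. This process stays in $[0,\sqrt N)$, as shown in Appendix 5. Stop at $t_\ell$, or earlier if $|c_i-\mathcal R(X_i)|\ge2C_1\omega$. On $[-\sqrt N,\sqrt N]$, the Lipschitz constants of $Q$ and $F$ are at most $C/\ell$ and $C/\ell^2$. The BDG and Gronwall inequalities give $X_i-\hat X_i\prec\omega$ up to this stopping time. Good rows are not stopped early. Consequently,
\begin{equation}
\sup_{t\le t_\ell}|c_i-\hat s_i|\le\ell^{0.988}
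\label{eq:couple}
\end{equation}
except in an expected fraction $C\ell^{-0.028}$ of the rows.

\emph{Few margins are near zero.} Let $\mathcal T_\ell=\{t\ge0:\ell^2/4\le\lambda^2+t\le\ell^2\}$ and $y=\ell^{0.988}$. Apart from an event of probability smaller than any power of $1/\ell$, the martingale part of $\hat X_i$ obeys the bound in (d). Since reflection only pushes upward, we then have
\begin{equation}
\hat s_i(t-\Delta)\le2\hat s_i(t)+2\ell^{\varepsilon}(1+\Delta)^{1/2}\qquad\text{for }\Delta\le\min(t,\Delta_0),\quad\Delta_0=\ell^{2-4\varepsilon}.
\label{eq:back}
\end{equation}
Suppose that $\hat s_i(t)\le5y$ at a given $t\in\mathcal T_\ell$. If $t<\Delta_0$, then $\hat s_i(0)=\lambda\ge\ell/3$, which contradicts Eq.~\eqref{eq:back}. Otherwise $\hat s_i=o(\ell)$ on $[t-\Delta_0,t]$. There the nonnegative process $\sqrt N\operatorname{artanh}(\hat s_i/\sqrt N)$ has noise $-\tau^{-1}\sqrt{2D}\,dB_i$ and drift at least $-C/\ell$. Therefore
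\[
\max_{\Delta\le\Delta_0}\Big\{\tau^{-1}\sqrt{2D}\,\big[B_i(t-\Delta)-B_i(t)\big]-C\Delta/\ell\Big\}\le6y .
\]
By the law of the maximum of a Brownian motion with drift, this has probability at most $Cy/\sqrt{\Delta_0}\le C\ell^{-0.011}$.

Cover $\mathcal T_\ell$ by a grid of spacing $\ell^{1.9}$. If $\hat s_i(t)\le2y$, then $\hat s_i\le5y$ at the preceding grid point, by Eq.~\eqref{eq:back}. The $\hat s_i$ are independent, so at each of the $O(\ell^{0.1})$ grid points the fraction of such rows has variance at most $1/N$. Hence
\begin{equation}
\E\sup_{t\in\mathcal T_\ell}\frac1N\#\{i:\hat s_i(t)\le2y\}\le C\ell^{-0.011}.
\label{eq:small}
\end{equation}

\emph{Removal of the stop.} Suppose that $t_*=t_\ell\in\mathcal T_\ell$ and $\bar e(t_*)=e_*(t_*)$. At this first contact $\bar f-\bar e\ge\dot e_*$, so $\bar f(t_*)\ge\ell^{-0.01}/2$. On the other hand, Eq.~\eqref{eq:quiet} gives $f_i(t_*)\le\ell^{-3}$ for every good row that satisfies Eq.~\eqref{eq:couple}, $\hat s_i(t_*)>2y$, and $\nu_i(t_*)\le\ell^{0.95}$. By Eq.~\eqref{eq:field}, the last condition fails for a fraction $\Op(\ell^{-1/2})$ of the rows. With Eq.~\eqref{eq:small}, the expectation of $\bar f(t_*)$ restricted to this event is at most $C\ell^{-0.011}$. The event therefore has probability at most $C\ell^{-0.001}$.

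The sets $\mathcal T_\ell$ with $\ell=2\lambda,4\lambda,\dots,\ell_0$ cover $[0,TL^2]$. Summing over them, we see that $\bar e$ causes the stop with probability at most $C\lambda^{-0.001}\to0$. By Appendix 1, $t_*=TL^2$ with probability tending to one. On this event $m=1-\bar e+\bar z=1-o(1)$. Equations \eqref{eq:couple} and \eqref{eq:cr} at scale $\ell_0$ prove the pathwise part of Theorem 1.

\subsection*{Appendix 5: Stationary Distribution and Bounds on $p_c$}

\emph{Stationary distribution.} The zero-flux density of Eq.~\eqref{eq:sde} is
\[
Q^{-2}\exp\int\frac{2F}{Q^2}\,ds\ \propto\ \Big(1-\frac{s^2}N\Big)^{-(1+\chi)/2}\exp\Big(-\frac{\kappa}{1-s^2/N}\Big),\qquad\kappa=\frac{N\Deff}{2D},
\]
which is Eq.~\eqref{eq:Pst}. The ratio of two such densities is strictly monotone, so the quantiles decrease strictly with $\kappa$.

Let $\Phi(s)=\int_0^s(1-s'^2/N)^{-(3-\chi)/2}ds'$. Away from zero, the drift of $\Phi(\hat s)$ is $-\Deff\tau^{-2}\hat s\,\Phi'(\hat s)\le0$. Since $\Phi(\sqrt N)=\infty$, the point $\sqrt N$ is never reached. Two solutions $\hat s,\hat s'$ driven by the same noise remain ordered, and reflection can only bring them closer. Because $d(s\Phi')/d\Phi\ge1$, the process $e^{\Deff t/\tau^2}|\Phi(\hat s)-\Phi(\hat s')|$ is a nonnegative supermartingale.

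Take $\hat s'$ stationary. The variable $y=\tan\theta$ has density proportional to $(1+y^2)^{-1+\chi/2}e^{-\kappa y^2}$, so its mean is at most $\kappa^{-1/2}$. Using $\Phi'\ge1$ and $\Phi\le\sqrt N\tan\theta$, we obtain
\[
\E|\hat s(t)-\hat s'(t)|\le\big(2\lambda+\sqrt{N/\kappa}\big)\,e^{-\Deff t/\tau^2}.
\]
Both $\Deff L^2$ and $\kappa L^2/N$ lie between positive constants that do not depend on $T$. The law of large numbers for the $\hat s_i$ completes the proof of Theorem 1.

\emph{Recall.} The normalized density of $y$ is at most $2e\sqrt{1+\kappa}\,e^{-\kappa y^2}$, and $s=\sqrt Ny/\sqrt{1+y^2}$. Hence there are absolute constants $k_1,k_2>0$ such that $P_{\rm st}$ gives mass at least $0.998$ to $[2k_1s_*,k_2s_*/2]$. Since $s_*$ is of order $L$, Theorem 1 with $T$ large implies that at least $99.5\%$ of the $s_i$ lie in $[k_1s_*,k_2s_*]$. This and the statements below hold with probability tending to one.

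At scale $\ell_0$, good rows have $U_i\cdot\one\le\ell_0^{0.994}$, and $\|V\|\le\ell_0^{0.71}$. Equation \eqref{eq:action} shows that, uniformly in $x\in[-1,1]^N$,
\[
(Jx)_i=\bar x\,s_i+o(L)\quad\text{for all but }o(N)\text{ rows}.
\]
During recall, $x$ stays in this cube and $\dot m=-m+\overline{\tanh\beta h}$.

Let $p\le k_1s_*/100$. Since $\|\hat G\|\le3$, at most $0.36\%$ of the rows have $p|(\hat Gx)_i|>k_1s_*/2$. Whenever $m=0.96$, at least $99.1\%$ of the fields therefore exceed $0.4k_1s_*$, and $\dot m>0$. Thus $m\ge0.96$ at all times.

For the upper bound we use the Chevet--Gordon inequality \cite{Gordon}. For a bounded set $\mathcal K\subset\mathbb R^N$ and a standard Gaussian vector $\bm Z$, it states that
\[
\E\sup_{u\in\mathcal K}|\hat Gu|\le\sup_{u\in\mathcal K}|u|+N^{-1/2}\,\E\sup_{u\in\mathcal K}\bm Z\cdot u .
\]
Take $\mathcal K=\{u\in[0,2]^N:\bar u\le0.06\}$. Then $|u|^2\le0.12N$ and $\bm Z\cdot u\le0.12N+2\sum_i(Z_i-2)_+$, so the right side is below $0.49\sqrt N$. By Gaussian concentration, $|\hat Gu|^2\le N/4$ on $\mathcal K$.

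Let $x=\one-u$ have $m\ge0.94$, and suppose that at most $4\%$ of the rows have $(\hat Gx)_i\le-0.05$. The numbers $Z_i=-(\hat G\one)_i$ are independent standard Gaussians, and every other row has $|(\hat Gu)_i|\ge(Z_i-0.05)_+$. Since $\Pr(Z>1.75)>0.04$,
\[
|\hat Gu|^2/N\ge\E(Z-0.05)_+^2-\E[Z^2;Z>1.75]-o(1)>0.46-0.20>1/4,
\]
a contradiction. Hence, for $p\ge50k_2s_*$ and $m\ge0.94$, a fraction at least $0.035-o(1)$ of the fields lie below $-k_2s_*$. This gives $\dot m\le0.935-m$. The overlap reaches $0.94$ before $t=3$ and never exceeds it again. Theorem 2 follows with $k_-=k_1/100$ and $k_+=50k_2$.

\end{document}
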